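# Safety Verification of Parameterized Systems with Unbounded Memory under Release-Acquire and Weak Isolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study safety verification for parameterized systems with unbounded shared memory. Arbitrarily many sessions run loop-free transactions on tables indexed by an infinite ordered domain. They may compare data and store pointers. They may also acquire unique keys, such as fresh identifiers, provided the owner of a key continues loop-free and otherwise handles only data of lower sorts. General compare-and-swap is reserved for a fixed number of loop-free sessions. We call such programs admissible.

We classify all isolation levels whose visibility relation is given by a regular language over session order, reads-from, arbitration and write conflicts. Safety of admissible programs is decidable if and only if the level tolerates network partitions. It is thus decidable under read atomicity and causal consistency, and undecidable under prefix consistency, snapshot isolation and serializability. The decision procedure also covers release-acquire (RA). For causal consistency and RA with a fixed number of sorts, the problem is 2EXPTIME-complete. It is EXPTIME-complete if the arity of locations and keys is fixed as well. Dropping any one of the three admissibility conditions makes the problem undecidable at every level.

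## 1 Introduction

Release-acquire memory and causally consistent databases serve an unknown number of clients, so their programs are naturally parameterized. Godbole, Krishna and Meyer [15] found that this helps verification. Safety under RA is undecidable for a fixed set of finite-state threads [1], even without compare-and-swap (CAS) [11]. Yet it is decidable for an unbounded CAS-free environment together with a fixed number of loop-free distinguished threads. The proof superposes a computation with a copy of its environment part, which yields an infinite supply of messages. The authors suggest that their ideas should carry over to causal consistency and to transactions.

Their algorithms assume finitely many variables and values. An application, however, allocates identifiers, inserts rows and follows references. On a serializable store, these operations simulate a counter machine immediately. Since weak consistency usually makes verification harder, one might expect them to be out of reach on weak stores as well.

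We show that they can be handled, and we determine at which isolation levels. The deciding property is superposition itself: two executions that did not communicate can be put side by side. For a distributed store, this is the ability to keep running on both sides of a network partition.

**Problem Statement.** A program describes a *session*, a sequence of transactions that may contain loops. Each transaction accesses a bounded number of locations. Locations, values and session states are tagged tuples over an infinite domain, with tests for equality and order. There is no arithmetic and there are no range queries. A session may acquire a *key*, and each key is granted at most once.

> *Safety Verification under a level $L$:* Given a program, is there an $L$-consistent execution, with any number of sessions and any amount of memory, that reaches an error state?

Following [4, 7], a level is a set of paths along which a write must become visible. It is *arbitration-free* if these paths use only session order and reads-from.

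**Justifying the Parameters.** Anonymous sessions may loop and handle data of every sort. The owner of a key cannot be copied, and we place three conditions on it:

1. It is loop-free.
2. Apart from its key, it handles only data of lower sorts, as in a schema with acyclic foreign keys.
3. It executes atomic transactions, such as CAS, only if its key is a constant.

Such programs are *admissible*. Proposition 4 shows that none of the conditions can be dropped. The loop-free setting of [15] is the special case with finite data, single-access transactions and constant keys. In general, an admissible program has unboundedly many sessions that cannot be copied.

**Contributions.** Our main result is a dichotomy. Its terms are defined in Section 2.

**Theorem 1.** *For a regular level $L$ with global arbitration, the following are equivalent.*

- *(a) Safety of admissible programs under $L$ is decidable.*
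- *(b) $L$ is arbitration-free.*
- *(c) $L$ is partition tolerant.*

*The implication from (b) to (a) also holds with per-location arbitration, and hence for RA.*

**A Simplified Semantics.** For arbitration-free levels, we give a semantics in which a transaction remembers boundedly many data values and forgets the rest of the memory (Section 4). It also remembers a *directory* of what the owners of the keys over these values do. We show that forgetting creates no spurious errors. The main difficulty is that a write by an owner cannot be supplied again.

**Complexity.** The simplified semantics reduces to finitely many Horn clauses (Section 5). Together with the lower bounds of Section 6, this gives the following.

**Theorem 2.** *Let $L$ be regular and arbitration-free, with either kind of arbitration. Safety of admissible programs is in 3EXPTIME. For a fixed number of sorts it is in 2EXPTIME, and it is 2EXPTIME-complete under causal consistency and RA. If the arity of locations and keys is also fixed, it is EXPTIME-complete.*

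**Related Work.** The closest work is [15]. We take from it the use of copies, the abstraction of timestamps, the Horn encoding, and the encoding of bits in views. Copying goes back to the copycat lemma for leader-contributor systems [13]. We do not improve the PSPACE bound that [15] obtains for finite memory.

*Weak consistency.* Lahav and Boker [17] decide safety of finite-state programs under strong RA. Under TSO, parameterized verification has been studied with unbounded thread-local storage and finite shared memory [3]. For a fixed set of TSO threads, infinite data with equality tests lead to undecidability [2]. For transactions, [5] reduces robustness against causal consistency to reachability under sequential consistency. Attiya, Enea and Román-Calvo [4] introduced arbitration-freedom and showed, in a closely related framework, that it characterizes the existence of an available implementation. Our equivalence of (b) and (c) is an elementary counterpart of their theorem. The new part of Theorem 1 is the equivalence with decidability.

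*Unbounded memory.* Round-based protocols [6] have unboundedly many registers, with finite values and sequential consistency. Our renaming of forgotten data follows the tree unravelling of guarded logic [16]. The sort condition is modelled on weak acyclicity [14] and acyclic foreign keys [12]. Computing with isomorphism types is standard for database-driven systems [8]. We know of no published decidability result for weakly consistent programs with an unbounded shared memory of pointers.

## 2 The Semantics of Isolation Levels

### 2.1 Program Syntax

A program declares sorts $1,\dots,d$. Each sort is a separate copy of $(\mathbb Q,<)$, whose elements are *atoms*. It also declares finitely many *tags* with sorted arguments. A *term* is a tag applied to atoms, and it is *over* a set $S$ if its atoms lie in $S$. Terms are of four kinds: locations, values, states and keys. There is a default value $0$, a nullary initial state $q_0$, and a set of error state tags.

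A program consists of finitely many *rules*
$$s\xrightarrow{\;R\,/\,W\;}s'\quad\text{if }\varphi .$$
Here $s$ and $s'$ are states, and $R$ and $W$ are lists of location-value pairs, all written with variables in place of atoms. The guard $\varphi$ is a Boolean combination of tests $x=y$ and $x<y$ between variables of the same sort.

A *label* is a rule together with an assignment of atoms that satisfies $\varphi$ and makes $R$ and $W$ partial functions. The map $R$ gives the values read from the store, and $W$ gives the final values written. A loop-free transaction body becomes one rule for each control path and aliasing pattern. A rule may be marked *atomic*.

Each state tag is either *anonymous* or *owned* by a key tag $\kappa$. In the second case, the first arguments $\bar a$ of the state form its key $\kappa(\bar a)$. The state $q_0$ is anonymous. A rule that starts in an owned state must end in a state with the same key. A rule or label is *keyed* if its target state is owned, and anonymous otherwise. A step from an anonymous state to an owned state *acquires* the key.

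A program is *admissible* if it satisfies the following.

- **(R1)** The rules form no cycle on owned state tags.
- **(R2)** In a rule with key $\kappa(\bar x)$, every variable outside $\bar x$ has a smaller sort than every variable in $\bar x$.
- **(R3)** Every atomic rule has a nullary key.

Condition (R2) is vacuous for nullary keys. A session that begins by acquiring a nullary key is a distinguished thread in the sense of [15].

**Example.** Let customers have sort 1 and orders sort 2. Let $\mathsf{done}(o)$ be owned by the key $\mathsf{id}(o)$. The rules
$$q_0\xrightarrow{\mathsf{cust}(c)=\mathsf{active}\,/}\mathsf{cart}(c),\qquad \mathsf{cart}(c)\xrightarrow{/\ \mathsf{order}(o):=\mathsf{placed}(c),\ \mathsf{latest}(c):=\mathsf{ref}(o)}\mathsf{done}(o)$$
insert an order under a unique identifier, and they are admissible. Further anonymous rules may update any row and create arbitrary references, including cyclic ones.

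### 2.2 Histories and Levels

A *history* is a finite set of labelled *transactions*, partitioned into sessions. Each session is a run of the program from $q_0$, and each key is acquired at most once. Every read of a location $\ell$ has a *source*. This is a transaction that writes the value read to $\ell$, or it is $\mathsf{init}$, which writes $0$ everywhere. We write $U\,\mathsf{so}\,T$ if $T$ immediately follows $U$ in a session, and $U\,\mathsf{wr}\,T$ if the transaction $U$ is a source of $T$.

An *arbitration* gives each location $\ell$ a strict total order $<_\ell$ on all transactions that contains $\mathsf{so}\cup\mathsf{wr}$. We put $\mathsf{init}$ below everything. *Global* arbitration requires all these orders to coincide. *Per-location* arbitration does not. In the global case, $\mathsf{ar}$ denotes the common order, and $\mathsf{ww}$ is its restriction to pairs that write a common location.

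A *level* is a language $L\subseteq\{\mathsf{so},\mathsf{wr},\mathsf{ar},\mathsf{ww}\}^+$. It is *arbitration-free* if $L\subseteq\{\mathsf{so},\mathsf{wr}\}^+$. We use per-location arbitration only with such levels. A transaction $U$ is *visible* to $T$ if some path from $U$ to $T$ spells a word of $L$.

A history is *consistent* if it has an arbitration such that the following hold whenever $T$ reads $\ell$ from $W$ and $U$ writes $\ell$.

- **(Vis)** If $U$ is visible to $T$, then $U\le_\ell W$.
- **(At)** If $T$ is atomic, then $W<_\ell U<_\ell T$ does not hold.

A program is *unsafe* if some consistent history reaches an error state. The usual levels [7, 9] have global arbitration and the following languages.

| Level | $L$ |
|---|---|
| Read atomicity | $\mathsf{so}^+\cup\mathsf{wr}$ |
| Causal consistency | $\{\mathsf{so},\mathsf{wr}\}^+$ |
| Prefix consistency | $\mathsf{ar}^*(\mathsf{so}^+\cup\mathsf{wr})$ |
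| Parallel snapshot isolation | $\{\mathsf{so},\mathsf{wr},\mathsf{ww}\}^+$ |
| Snapshot isolation | $\mathsf{ar}^*(\mathsf{so}^+\cup\mathsf{wr}\cup\mathsf{ww})$ |
| Serializability | $\mathsf{ar}$ |

RA [18] is the level $\{\mathsf{so},\mathsf{wr}\}^+$ with per-location arbitration. Loads and stores are single-access transactions, and a CAS is an atomic transaction that reads and writes one location. The modification order of $\ell$ is the restriction of $<_\ell$ to the writers of $\ell$.

A history is *serial* if, in some global arbitration, every read takes the latest earlier write. Serial histories are consistent at every level, because all four relations go forward in arbitration.

A level is *partition tolerant* if the disjoint union of any two consistent histories without keys and atomic transactions is consistent.

## 3 Undecidability

### 3.1 Write-Once Pointers

A *builder* for a level is a set of rules that write values $\mathsf{ptr}(b)$ to locations $\mathsf{cell}(a)$ and have two properties.

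1. In every consistent history, each cell has at most one writer. This remains true in the presence of additional read-only sessions.
2. For every $k$, some serial history writes $\mathsf{cell}(a_j):=\mathsf{ptr}(a_{j-1})$ for $1\le j\le k$, with $a_0,\dots,a_k$ distinct.

**Lemma 3.** *Safety is undecidable for programs consisting of a fixed builder and anonymous read-only rules.*

*Proof.* We simulate a two-counter machine [20]. An anonymous session guesses an atom $z$ and represents each counter by an atom $c$, initially $z$. The zero test is $c=z$. To increment, it guesses $b\ne z$, reads $\mathsf{cell}(b)=\mathsf{ptr}(c)$ and continues with $b$. To decrement, it checks $c\ne z$, reads $\mathsf{cell}(c)=\mathsf{ptr}(b)$ and continues with $b$. Halting is the error.

By property 1, the cells define a partial function on atoms. The least number of applications that lead from $c$ to $z$ changes exactly as the counter does. So an error implies halting. Conversely, property 2 supplies a chain long enough for any halting run. ∎

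**Proposition 4.** *At every level, safety becomes undecidable if any one of (R1), (R2), (R3) is dropped.*

*Proof.* We give a builder in each case.

- Without (R1), the owner of a nullary key holds an atom $a$. In a loop, it picks $b>a$, writes $\mathsf{cell}(b):=\mathsf{ptr}(a)$ and replaces $a$ by $b$.
- Without (R2), a single transaction acquires $\kappa(a)$ and writes $\mathsf{cell}(a):=\mathsf{ptr}(b)$.
- Without (R3), a single atomic transaction acquires $\kappa(a,b)$, reads $\mathsf{cell}(a)=0$ and writes $\mathsf{cell}(a):=\mathsf{ptr}(b)$. Of two writers of one cell, the later would violate (At). ∎

### 3.2 Levels that Use Arbitration

Suppose $L$ contains a word $u\alpha v$ of length $k$, with $\alpha\in\{\mathsf{ar},\mathsf{ww}\}$. We use this word to build a fence. A *block* consists of consecutive transactions $B_0,\dots,B_k$ of a session. They all write the location $\mathsf{tick}$, and each is a source of the next. The *pivot* of the block is $B_{|u|}$.

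**Lemma 5.** *If the pivot of a block $B$ is not later in $\mathsf{ar}$ than the pivot of a block $B'$, then $B_0$ is visible to $B'_k$.*

*Proof.* Consecutive transactions of a block are related by all four relations. So there are paths from $B_0$ to $B_{|u|}$ spelling $u$ and from $B'_{|u|+1}$ to $B'_k$ spelling $v$. Moreover, $B_{|u|}$ precedes $B'_{|u|+1}$ and both write $\mathsf{tick}$. Hence they are related by $\alpha$. ∎

**Theorem 6.** *If $L$ is not arbitration-free, safety of admissible programs is undecidable. This holds already with one sort, equality tests only, and no atomic rules.*

*Proof.* The builder runs Lamport's splitter [19, 21] for each cell. A session acquires $\kappa(a,b)$ and then does the following.

1. It runs a block that begins by writing $\mathsf{last}(a):=\mathsf{ptr}(b)$ and ends by reading $\mathsf{door}(a)=0$.
2. It runs a block that begins by writing $\mathsf{door}(a):=1$ and ends by reading $\mathsf{last}(a)=\mathsf{ptr}(b)$.
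3. It writes $\mathsf{cell}(a):=\mathsf{ptr}(b)$.

To obtain blocks, its $j$-th transaction also writes $\mathsf{tick}:=1$ and $\mathsf{step}(a,b):=j$, and reads $\mathsf{step}(a,b)=j-1$. Only this session writes $\mathsf{step}(a,b)$, so each transaction is a source of the next. The rules are loop-free and have no variables outside the key. They are therefore admissible. Running sessions with distinct $a$ one after another gives property 2.

For property 1, suppose the owners of $\kappa(a,b)$ and $\kappa(a,b')$ both finish, with $b\ne b'$. Let $A,A'$ be their writes to $\mathsf{last}(a)$, and let $P_1,P_2$ and $P_1',P_2'$ be their pivots.

If $P_2'\le P_1$, Lemma 5 makes a write to $\mathsf{door}(a)$ visible to a read from $\mathsf{init}$, contrary to (Vis). So $P_1<P_2'$. Then $A$ is visible to the second session's read of $\mathsf{last}(a)$, whose only possible source is $A'$. Hence $A\le A'$. By symmetry $A'\le A$, a contradiction. Lemma 3 now applies. ∎

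**Proposition 7.** *A level is partition tolerant if and only if it is arbitration-free.*

*Proof.* For an arbitration-free level, concatenate the arbitrations of the two histories. No $\mathsf{so}$ or $\mathsf{wr}$ edge joins them, so (Vis) is preserved.

Otherwise, take a block that begins by writing $x:=1$ and ends by reading $y=0$. Take a second block with $x$ and $y$ exchanged. Each is a serial history on its own. In their union one pivot comes first, and Lemma 5 contradicts (Vis). ∎

## 4 A Simplified Semantics

Fix an admissible program, a kind of arbitration, and a finite automaton without empty transitions for $L\subseteq\{\mathsf{so},\mathsf{wr}\}^+$. Let $Q$ be its set of states.

We make two preparations. First, we assume there is a nullary location $\ell_0$.

Second, let $m$ be the total number of reads in atomic rules. By (R1) and (R3), a history has at most $m$ atomic reads. We add $m$ new nullary keys. For each new key and each anonymous rule, we add a *terminal copy* of the rule. It has the same starting state, guard and accesses, but it acquires that key and ends in a new non-error state with no outgoing rules. This does not affect safety, since a terminal copy can be replaced by its original.

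Let $n\ge2$ be the size of the resulting program and the automaton. Let $r\ge2$ bound the arity of locations and keys.

### 4.1 Forgetting the Memory

Consider a finite set of transactions in which each key is carried by at most $n$ transactions. By (R1), this holds in every history. A set $S$ of atoms is *closed* if it contains the atoms of every transaction whose key is over $S$. Every set has a least closed superset, its *closure*.

**Lemma 8.** *There is a computable bound $N=n^{O(r^d)}$ on the size of the closure of the atoms of any $m+1$ transactions.*

*Proof.* Start with the given atoms and those of all transactions with nullary keys. These are $n^{O(1)}$ atoms. For $j=d,\dots,1$, add the atoms of all transactions whose key is over the current set and has least sort $j$.

By (R2), the new atoms have sorts below $j$. They therefore create no new key of least sort $j$ or higher, and the final set is closed. One round takes a set of size $x$ to a set of size at most $x+n^3x^r$. ∎

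An *event* $e$ consists of:

- a label, and a *support* $S_e$ of at most $N$ atoms that contains the atoms of the label;
- a timestamp $\mathsf{ts}_e(\ell)\in\mathbb Q_{>0}$ for each location $\ell$ over $S_e$, independent of $\ell$ in the case of global arbitration;
- a source timestamp $\theta_e(\ell)\in\mathbb Q_{\ge0}$ for each location it reads;
- a *view* $\mathsf{vw}_e(\ell,q)\in\mathbb Q_{\ge0}$ for each location $\ell$ over $S_e$ and each $q\in Q$.

The view records the latest write to $\ell$ that has reached $e$ along a path leading the automaton to $q$. Locations that are not over $S_e$ are forgotten.

A *fact* is a pair $(e,\Omega)$. The *directory* $\Omega$ is a finite set of keyed events with supports contained in $S_e$. It contains $e$ if $e$ is keyed. For each key occurring in $\Omega$, the events with that key must form a single run that begins with the acquisition. Two facts are *compatible* if, for every key over both supports, their directories contain the same events with that key.

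A *clause* derives a fact $(e,\Omega)$ from premises $(e_i,\Omega_i)$ that are compatible with it. Each premise has a letter $\sigma_i\in\{\mathsf{so},\mathsf{wr}\}$. We require the following.

**(C1) Control and values.** There is at most one $\mathsf{so}$-premise, and it ends in the state where $e$ starts. If there is none, $e$ starts in $q_0$. Each read of a location $\ell$ is assigned a source. Either the source is $\mathsf{init}$, the value is $0$ and $\theta_e(\ell)=0$, or it is a $\mathsf{wr}$-premise $e_i$ that writes this value to $\ell$ and $\theta_e(\ell)=\mathsf{ts}_{e_i}(\ell)$. Every $\mathsf{wr}$-premise is a source.

**(C2) Time.** We have $\mathsf{ts}_{e_i}(\ell)<\mathsf{ts}_e(\ell)$ for all $\ell$ over $S_{e_i}\cap S_e$.

**(C3) Views.** For $\ell$ over $S_e$, let
$$\mathsf{in}(\ell,q)=\max\{\mathsf{vw}_{e_i}(\ell,p)\ :\ \ell\text{ is over }S_{e_i},\ p\xrightarrow{\sigma_i}q\},$$
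where $\max\emptyset=0$. If $e$ writes $\ell$ and $q$ is initial, then $\mathsf{vw}_e(\ell,q)=\max(\mathsf{in}(\ell,q),\mathsf{ts}_e(\ell))$. Otherwise $\mathsf{vw}_e(\ell,q)=\mathsf{in}(\ell,q)$.

**(C4) Reads.** If $e$ reads $\ell$, then $\mathsf{in}(\ell,q)\le\theta_e(\ell)$ for every accepting $q$. If the source is $e_i$, then no other $\mathsf{wr}$-premise, and no event of $\Omega$ other than $e_i$, writes $\ell$ with timestamp $\theta_e(\ell)$.

**(C5) Atomicity.** Let $D\in\Omega$ be an atomic event that reads $\ell$. If $e\ne D$ writes $\ell$ and $\theta_D(\ell)\le\mathsf{ts}_e(\ell)\le\mathsf{ts}_D(\ell)$, then $\mathsf{ts}_e(\ell)=\theta_D(\ell)$ and $e$ has a key over $S_D$.

A fact is *derivable* if it has a finite derivation by clauses.

**Theorem 9 (Soundness and Completeness).** *The program is unsafe if and only if some derivable fact has an event that ends in an error state.*

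### 4.2 From Histories to Derivations

Take a consistent history with an error, and fix its arbitration.

We first arrange that all sources of atomic reads, other than $\mathsf{init}$, are keyed. Replace each anonymous such source $W$ by two transactions $W^-$ and $W^+$, adjacent in this order in every $<_\ell$. Both receive the incoming edges of $W$.

- $W^-$ keeps the label of $W$ and its outgoing $\mathsf{so}$ edge.
- $W^+$ is labelled by a terminal copy with a key of its own, and it takes the outgoing $\mathsf{wr}$ edges.

Sessions may now branch, which is harmless in a derivation. Every path projects to a path of the original history, and $W^-$ is never a source. So (Vis) and (At) still hold, and the error is still reached.

Let $K$ be the set of atoms of the sources of atomic reads. For a transaction $T$, let $S_T$ be the closure of $K$ and the atoms of $T$. By Lemma 8, it has at most $N$ elements. Let $\mathsf{ts}_T(\ell)\ge1$ be the position of $T$ in $<_\ell$. Define $\theta_T$ by (C1), and define $\mathsf{vw}_T$ by (C3) in topological order.

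Let $\Omega_T$ consist of the events of all transactions $U$ whose key is over $S_T$. Since $S_T$ is closed, $S_U\subseteq S_T$. We obtain pairwise compatible facts.

The fact of $T$ follows by a clause from the facts of its predecessors. Conditions (C1)–(C3) hold by construction. For accepting $q$, a nonzero value $\mathsf{in}(\ell,q)$ is the timestamp of a writer of $\ell$ that is visible to $T$. So (Vis) gives the first part of (C4). The second part holds because positions are distinct. For (C5), (At) shows that the writer in question is the source of $D$, whose key is over $K\subseteq S_D$. All these facts are therefore derivable. ∎

### 4.3 Infinite Supply

For the converse, we turn a derivation into a history. Anonymous transactions are copied whenever they are needed. Keyed transactions are shared for as long as their key is remembered. A forgotten atom is replaced by a fresh one.

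**Constructing the history.** The *rank* of a derivable fact is the least height of a derivation. Clauses and ranks are invariant under order automorphisms of the sorts.

We build a graph whose nodes carry facts. Its root carries the erroneous fact. Each node $V$ is expanded once, as follows. Choose a clause that derives its fact from premises of smaller rank, and treat the premises in turn.

1. Apply to the premise an automorphism that fixes $S_V$ pointwise and moves its other atoms to atoms not used so far. One exists by density. Call $V$ the *origin* of these new atoms.
2. If the event of the premise is keyed and already belongs to a node, reuse that node. Otherwise create a node.
3. Add an edge from this node to $V$, with the letter of the premise.

Step 1 preserves the clause. Indeed, the conditions on a premise concern only terms over $S_V$ and events of the directory of $V$, and the automorphism fixes these.

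All facts in the graph are pairwise compatible. To see this, consider a key over the supports of a new premise and of an older node. It contains no new atom, so it is over $S_V$. Both facts agree with that of $V$ on this key.

If a node is reused in step 2, it has the same event as the premise and is compatible with it. So it carries the same fact. Ranks therefore increase strictly along all edges, and the graph is finite and acyclic.

The graph is a history, with sources given by (C1). An anonymous node has at most one outgoing edge. By compatibility, all nodes with a given key carry events of one common run. By step 2, each such event occurs at most once. By (R1), the states of this run are distinct, so the $\mathsf{so}$-premise of each event after the acquisition is the preceding event of the run. Thus the $\mathsf{so}$ edges form disjoint runs from $q_0$, and no key is acquired twice.

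**Forgotten atoms do not return.** Fix a total order $\prec$ on the nodes that refines the order by rank, and add a largest element $\infty$. Write $o(a)$ for the origin of $a$, with $o(a)=\infty$ for the atoms of the root. The construction has two properties.

- **(O1)** If $a\in S_U$, then $U\prec o(a)$.
- **(O2)** If $U\to V$ is an edge and $a\in S_U\setminus S_V$, then $o(a)=V$.

Property (O2) is step 1. Property (O1) follows by induction on the creation of nodes. If $U$ is created for $V$, then $U\prec V$, and each atom of $U$ either has origin $V$ or belongs to $S_V$.

**Lemma 10.** *Consider a path from $U$ to $T$ and an atom $a\in S_U$. If some node of the path lacks $a$ in its support, then $o(a)\preceq T$ and $a\notin S_T$.*

*Proof.* By (O2), the first such node is $o(a)$. So $o(a)\preceq T$, and (O1) excludes $a\in S_T$. ∎

**Constructing the arbitration.** Different nodes may have equal timestamps. We break ties by the point at which a node is forgotten. Define the *scope* $\beta(U)$ as follows.

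- If $U$ is anonymous, $\beta(U)$ is its unique successor, or $\infty$ if $U$ is the root.
- If $U$ is keyed, $\beta(U)$ is the $\prec$-least origin of an atom of its key, or $\infty$ if the key is nullary.

Let $f(U)=1$ if there is a $\mathsf{wr}$ edge from $U$ to $\beta(U)$, and $f(U)=0$ otherwise.

Let $X_\ell$ be the set of nodes $U$ such that $\ell$ is over $S_U$. It contains all nodes that access $\ell$. Order $X_\ell$ lexicographically by
$$(\mathsf{ts}_U(\ell),\ \beta(U),\ f(U),\ U),$$
comparing the second and fourth components by $\prec$.

By (C2), this order contains all edges inside $X_\ell$. By Lemma 10, a path between two nodes of $X_\ell$ stays in $X_\ell$. The union of the order with all edges is therefore acyclic, and we extend it to a total order $<_\ell$. For global arbitration we use $<_{\ell_0}$ throughout. It orders all nodes, and it restricts to the lexicographic order on every $X_\ell$.

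**Lemma 11.** *This arbitration satisfies (Vis) and (At).*

*Proof.* Let $T$ read $\ell$ from $W$, and let $U\ne W$ write $\ell$.

*(Vis).* Suppose a path from $U$ to $T$ spells a word of $L$. The path stays in $X_\ell$. Applying (C3) along an accepting run, and then (C4), gives
$$0<\mathsf{ts}_U(\ell)\le\theta_T(\ell).$$
So $W\neq\mathsf{init}$ and $\mathsf{ts}_U(\ell)\le\mathsf{ts}_W(\ell)$. If the inequality is strict, we are done. Suppose the timestamps are equal. We claim that
$$\beta(U)\preceq T\preceq\beta(W).$$

If $U$ is anonymous, its successor lies on the path, so $\beta(U)\preceq T$. If $U$ is keyed, its key is not over $S_T$. Otherwise its event would be in the directory of $T$, contrary to (C4). So some atom of the key is lost along the path, and Lemma 10 gives $\beta(U)\preceq T$.

If $W$ is anonymous, then $\beta(W)=T$. If $W$ is keyed, each atom of its key either lies in $S_T$ or has origin $T$, by (O2). Together with (O1), this gives $T\preceq\beta(W)$ and proves the claim.

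If $\beta(U)\prec\beta(W)$, then $U<_\ell W$. Otherwise both scopes equal $T$. Then $f(W)=1$, while (C4) forces $f(U)=0$. Again $U<_\ell W$.

*(At).* Suppose $T$ is atomic and $W<_\ell U<_\ell T$. Then $\theta_T(\ell)\le\mathsf{ts}_U(\ell)\le\mathsf{ts}_T(\ell)$. By (R3) and compatibility, the event of $T$ is in the directory of $U$. By (C5), $\mathsf{ts}_U(\ell)=\theta_T(\ell)$ and $U$ has a key over $S_T$. Hence $W\ne\mathsf{init}$, and the event of $U$ is in the directory of $T$. This contradicts (C4). ∎

The history is consistent and its root reaches an error. This completes the proof of Theorem 9.

## 5 Safety Verification with Unbounded Memory

It remains to abstract atoms and timestamps. Call two facts, or two clauses, *equivalent* if one is mapped to the other by order automorphisms of the sorts and of $\mathbb Q_{>0}$. The timestamp $0$ is kept fixed. Every order isomorphism between finite subsets of these orders extends to an automorphism. A class is therefore determined by its rules and tags and by the relative order of its atoms and timestamps.

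Form a propositional Horn program with one variable for each class of facts and one implication for each class of clauses.

**Lemma 12.** *A fact is derivable if and only if its class is derivable in the Horn program.*

*Proof.* A derivation projects to classes. Conversely, the derivable facts form a union of classes, because clauses are invariant under automorphisms. So if the premise classes of an implication consist of derivable facts, any clause representing it derives a member of the conclusion class. The whole class is then derivable. Induction completes the proof. ∎

There are at most $nN^r$ locations and at most $nN^r$ keys over a support. A directory has at most $n$ events per key, and a clause has at most $n+1$ premises. A clause is thus described by $M=(nN)^{O(r)}$ symbols, atoms and timestamps.

Every class has a representative whose atoms and timestamps are integers between $0$ and $M$. We enumerate these descriptions, check the conditions of Section 4.1, and compute the least model. By Lemma 8, this takes time
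$$2^{M^{O(1)}}=2^{\,n^{O(r^{d+1})}}.$$
The bound is triply exponential in general, doubly exponential for fixed $d$, and singly exponential for fixed $d$ and $r$.

With Theorem 9, this proves the upper bounds of Theorem 2 and the implication from (b) to (a) in Theorem 1. Theorem 6 and Proposition 7 give the remaining implications.

## 6 Limits of Semantic Simplification

Both lower bounds use one sort, equality tests, no keys, and at most one access per transaction. We use that alternating polynomial space is EXPTIME and alternating exponential space is 2EXPTIME [10]. We assume that every non-halting configuration has two successors. A bit string is represented by a tuple of atoms, each equal to one of two distinct atoms $b_0,b_1$ that are carried along with it.

**Theorem 13.** *At every level, safety is EXPTIME-hard with a single nullary location.*

*Proof.* Represent configurations of an alternating polynomial-space machine by values. The successor relations are guards of polynomial size.

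A session guesses a configuration $c$ that is not halting and rejecting. If $c$ is existential, it reads one successor from the location. If $c$ is universal, it reads both, in two transactions. If $c$ is halting and accepting, it reads nothing. It then writes $c$. Reading the initial configuration leads to the error.

By induction along $\mathsf{so}\cup\mathsf{wr}$, the machine accepts from every configuration that is written. Conversely, a depth-first traversal of an accepting computation tree gives a serial history with an error. ∎

**Theorem 14.** *Under causal consistency and under RA, safety is 2EXPTIME-hard with one sort.*

*Proof.* Take an alternating machine whose configurations are words of length $2^k$ over an alphabet $\Gamma$. The symbol at position $p$ of the $j$-th successor is a function $\delta_j$ of the symbols at positions $p-1,p,p+1$, with blanks outside the tape.

An atom $c$ names a configuration. We use locations $\mathsf{acc}(c)$ and $\mathsf{sym}_\gamma(c,p)$, for $\gamma\in\Gamma$ and $k$-bit addresses $p$. All locations also carry $b_0$ and $b_1$, which we leave implicit.

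To *claim* $\gamma$ at $(c,p)$, a session writes $\mathsf{sym}_\gamma(c,p):=1$ and then reads $\mathsf{sym}_{\gamma'}(c,p)=0$ for every $\gamma'\ne\gamma$. No transaction writes $0$. By (Vis), two completed claims at the same $(c,p)$ agree whenever one precedes the other along $\mathsf{so}\cup\mathsf{wr}$.

A session for $c$ proceeds as follows.

1. It guesses whether $c$ is halting and accepting, existential, or universal. Accordingly, it guesses names $c_j$ for none, one, or both successors, and reads $\mathsf{acc}(c_j)=1$ for each.
2. It visits all addresses with a binary counter. At $p$, it claims symbols of $c$ at $p-1,p,p+1$, as far as these positions exist. It then claims their image under $\delta_j$ at $(c_j,p)$ for each guessed successor. It checks that a machine state of the guessed kind occurs in $c$.
3. It writes $\mathsf{acc}(c):=1$.

A further session reads $\mathsf{acc}(c)=1$, claims the initial configuration for $c$, and reaches the error. The program has polynomial size.

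A session that writes $\mathsf{acc}(c)$ has claimed exactly one word for $c$. We show by induction along $\mathsf{so}\cup\mathsf{wr}$ that, if this word is a configuration, the machine accepts from it. The word that the session claims for $c_j$ is the $j$-th successor. It agrees with the word claimed by the source of $\mathsf{acc}(c_j)$, since those claims come earlier. The induction hypothesis applies to that source. The same agreement holds for the erroneous session, so an error implies acceptance.

Conversely, give the nodes of an accepting computation tree distinct names and run their sessions bottom-up. This yields a serial history with an error. ∎

This completes the proof of Theorem 2.

## 7 Conclusion

Superposition of computations was introduced in [15] as a tool for finite-memory programs under RA. For admissible programs with unbounded memory and regular isolation levels, it marks the exact border of decidability. A level that admits superposition allows a transaction to forget all but a bounded part of the memory. A level that does not admit it implements a fence, and with it write-once pointers.

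Some questions remain. With an unbounded number of sorts, our bounds for causal consistency and RA leave a gap between 2EXPTIME and 3EXPTIME. With unbounded arity, we have not determined the exact complexity of weaker levels such as read atomicity. Range queries and replicated counters are outside our model. They let a transaction observe how many copies of a session have run, so they will need a different argument.
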